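# Quasi-Greedy Bases, Democracy, and the Limits of Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that two duality theorems of Dilworth, Kalton, Kutzarova, and Temlyakov are optimal space by space. In a Banach space with nontrivial type, all quasi-greedy bases have quasi-greedy duals if and only if they are all democratic. In an arbitrary Banach space, all almost greedy bases have almost greedy duals if and only if they all have the upper regularity property. Bases are bounded complete biorthogonal systems. The counterexamples are Schauder bases when we start from an unconditional basis in the first theorem, or from a Schauder basis in the second.

## 1. Introduction

Let $X$ be a real Banach space. As in [1], [3], a *basis* of $X$ is a bounded sequence $(e_i)$ with dense linear span and bounded biorthogonal functionals $(e_i^*)$. We say *Schauder basis* when the partial sums are required to converge. The *dual basis* $(e_i^*)$ is regarded as a basis of its closed span. Write $x(i)=e_i^*(x)$ and

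$$\mathcal G_tx=\sum_{|x(i)|>t}x(i)e_i,\qquad 1_A=\sum_{i\in A}e_i,\qquad 1_A^*=\sum_{i\in A}e_i^*.$$

The basis is *quasi-greedy* [8], [12] if $\|\mathcal G_tx\|\le C\|x\|$ for all $x$ and $t>0$. It is *democratic* if $\|1_A\|\le C\|1_B\|$ whenever $|A|\le|B|$. The *almost greedy* bases are those with both properties [5, Theorem 3.3]. A democratic basis has the *upper regularity property* (URP) if its fundamental function $\varphi(n)=\sup_{|A|\le n}\|1_A\|$ satisfies $\varphi(rn)\le r\varphi(n)/2$ for some integer $r>2$ and all $n$.

Our starting point is the following pair of results from [5, Propositions 4.1 and 4.4, Theorem 5.4]. Their proofs do not use the ordering of the basis.

**(I)** An almost greedy basis with the URP has an almost greedy dual.

**(II)** In a space with nontrivial type, every democratic quasi-greedy basis has the URP, and hence an almost greedy dual.

How far can these be improved? For each fundamental function failing the URP, a space was built in [5] in which the conclusion of (I) fails. Dilworth and Mitra [6] found an almost greedy basis of $\ell_1$ whose dual is not quasi-greedy. In Hilbert space, on the other hand, democracy is automatic [12], so every quasi-greedy basis has a quasi-greedy dual [5, Remark 5.6]. The survey [3, Section 11] records that no quasi-greedy basis with a non-quasi-greedy dual was known in any space with nontrivial type. Its Problem 15 asks for one in $\ell_p$, $1<p<\infty$, $p\ne2$.

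We prove that such a basis exists in every space with nontrivial type in which (II) leaves room for one. By Theorem 5.2, a single nondemocratic quasi-greedy basis forces the same space to have a quasi-greedy basis whose dual is not quasi-greedy. This yields Schauder bases of that kind in $\ell_p$ for the above values of $p$, and in every separable rearrangement invariant space on $[0,1]$ with nontrivial type other than $L_2$. Theorem 6.1 is the corresponding converse of (I), with no assumption on the space.

We end with two examples. The space $c_0\oplus\ell_2$ shows that the type assumption cannot be omitted from Theorem 5.2. The sums $Z_p\oplus\ell_2$, where $Z_p$ is a Kalton–Peck space, show that its equivalent conditions can hold far from Hilbert space.

Altering a basis along block averages is an idea of Wojtaszczyk [12] and of Dilworth, Kalton, and Kutzarova [4], developed further in [2]. Those constructions rely on a complemented subspace with a symmetric or subsymmetric basis. We have no such subspace at our disposal, and must extract the blocks from the failure of democracy alone. Each block has two scales, one seen by thresholding in $X$ and the other by thresholding in $X^*$. We arrange for the two scales to order the blocks differently, and then make a triangular change of basis in the spirit of Pełczyński and Singer [11].

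We denote closed spans by square brackets, and the operator $x\mapsto f(x)y$ by $f\otimes y$. The constants in $\lesssim$ and $\asymp$ may depend on the space, the basis, and the constants in the hypotheses. For type, cotype, and rearrangement invariant spaces, see [9].

## 2. Quasi-Greedy Bases and Their Duals

For a finite set $A$ put

$$a(A)=\max_\pm\Big\|\sum_{i\in A}\pm e_i\Big\|=\sup_{\|f\|\le1}\sum_{i\in A}|f(e_i)|,\qquad b(A)=\max_\pm\Big\|\sum_{i\in A}\pm e_i^*\Big\|=\sup_{\|x\|\le1}\sum_{i\in A}|x(i)|.$$

Both set functions are increasing and subadditive, and

$$\Big\|\sum_{i\in A}c_ie_i\Big\|\le a(A)\max_i|c_i|,\qquad |A|\le a(A)b(A).\tag{2.1}$$

If $(e_i)$ is quasi-greedy, then by [5, Lemmas 2.1 and 2.2],

$$t\,a(A)\lesssim\|x\|\qquad\text{whenever } |x(i)|\ge t \text{ for all } i\in A.\tag{2.2}$$

In particular, $\|\sum_{i\in A}\pm e_i\|\asymp a(A)$ for all signs, that is, the basis is *unconditional for constant coefficients*.

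We claim no novelty for the next lemma, whose statement we recall from a preprint of M. Berasategui.

**Lemma 2.1.** *If $(e_i)$ is quasi-greedy, then $Y=[e_i^*]$ is norming for $X$.*

**Proof.** Let $x$ be finitely supported and let $s>\sup\{f(x):f\in Y,\ \|f\|\le1\}$. By the Hahn–Banach theorem, $\operatorname{dist}(x,[e_i]_{i>n})<s$ for every $n$. Hence there are vectors $v_1,v_2,\dots$, with finite supports disjoint from each other and from that of $x$, such that $\|x+v_r\|<s$. For small $t$ and large $M$ we have $x=\mathcal G_t(x+M^{-1}\sum_{r\le M}v_r)$. Thus $\|x\|\lesssim s$. ∎

The following separation argument is related to the proof of [5, Theorem 5.4].

**Lemma 2.2.** *Let $(e_i)$ and $(e_i^*)$ be quasi-greedy. Let $|A|=n\ge1$, $0<\theta<1$, and $\lambda>0$. Suppose that $a(D)\ge\lambda$ whenever $D\subset A$ and $|A\setminus D|\le\theta n$. Then some $B\subset A$ satisfies $|B|>\theta n/2$ and $b(B)\lesssim n/\lambda$.*

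**Proof.** Consider the convex set

$$\mathcal C=\Big\{x\in X:\sum_{i\in A}(1-x(i))_+\le\theta n/2\Big\}.$$

If $x\in\mathcal C$, then $x(i)\ge1/2$ for all but at most $\theta n$ indices in $A$, so $\|x\|\ge c\lambda$ by (2.2). Choose $f\in X^*$ with $\|f\|=1$ and $f\ge c\lambda$ on $\mathcal C$. Since $\mathcal C$ is invariant under translation by $\bigcap_{i\in A}\ker e_i^*$, we have $f\in[e_i^*]_{i\in A}$.

Let $B=\{i\in A:f(e_i)\ge c\lambda/n\}$. Then $f(1_{A\setminus B})<c\lambda$, so $1_{A\setminus B}\notin\mathcal C$. This means that $|B|>\theta n/2$. The bound on $b(B)$ is (2.2) for the dual basis. ∎

## 3. Perturbations of Bases

In this section $(e_i)$ is quasi-greedy. Let $(B_j)$ be disjoint nonempty finite sets, and let $\lambda_j,\mu_j>0$ satisfy $\lambda_j\mu_j=|B_j|$. The vectors and functionals

$$y_j=\lambda_j^{-1}1_{B_j},\qquad g_j=\mu_j^{-1}1_{B_j}^*$$

are biorthogonal. We call these data a *ladder* if, for some $C$:

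**(L1)** $a(B_j)\le C\lambda_j$ and $b(B_j)\le C\mu_j$ for all $j$.

**(L2)** For each $s>0$, at most $C$ indices $j$ satisfy $s\le\lambda_j\le2s$.

**(L3)** For $\|x\|\le1$ and $t>0$,

$$\sum_{j:\,\lambda_j>1/t}\ \frac1{\mu_j}\sum_{i\in B_j,\ |x(i)|>t}|x(i)|\le C.$$

By (L1), the numbers $\lambda_j,\mu_j$ are bounded away from zero. By (L2), $\sum_{\lambda_j\le s}\lambda_j\lesssim s$.

Partition the indices $j$ into finite *groups*. For each group $\Gamma$, choose a linear basis $(z_j)_{j\in\Gamma}$ of $[y_j]_{j\in\Gamma}$, with biorthogonal functionals $z_j^*\in[g_k]_{k\in\Gamma}$. Assume that the whole sequences $(z_j)$ and $(z_j^*)$ are bounded. On finitely supported vectors, the maps

$$T=I+\sum_jg_j\otimes(z_j-y_j),\qquad T^{-1}=I+\sum_j(z_j^*-g_j)\otimes y_j$$

are mutually inverse. Indeed, both fix $\bigcap_j\ker g_j$, the first sends $y_j$ to $z_j$, and the second sends $z_j$ to $y_j$. Hence $\tilde e_i=Te_i$ defines a basis of $X$. Explicitly,

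$$\tilde e_i=e_i+\frac{z_j-y_j}{\mu_j},\qquad \tilde e_i^*=e_i^*+\frac{z_j^*-g_j}{\lambda_j}\qquad(i\in B_j),\tag{3.1}$$

and nothing changes outside $\bigcup_jB_j$. For a finite set $\sigma$ of indices, put

$$\Delta_\sigma=\sum_{j\in\sigma}(z_j^*\otimes z_j-g_j\otimes y_j).$$

Note that $\Delta_\Gamma=0$ for every group $\Gamma$.

**Proposition 3.1.** *Given a ladder, the basis $(\tilde e_i)$ is quasi-greedy if and only if*

$$\sup_{s>0}\|\Delta_{\{j:\lambda_j\le s\}}\|<\infty.\tag{3.2}$$

**Proof.** Choose $M\ge1$ with $\|z_j^*-g_j\|\le M$ for all $j$. Fix $\|x\|\le1$ and $t>0$, and let $\sigma=\{j:\lambda_j\le2M/t\}$. It suffices to show that the new thresholding operators satisfy

$$\|\tilde{\mathcal G}_tx-\mathcal G_tx-\Delta_\sigma x\|\lesssim1.\tag{3.3}$$

Put $c_j=(z_j^*-g_j)(x)$ and $w_i=\tilde e_i^*(x)$, so that $w_i=x(i)+c_j/\lambda_j$ on $B_j$. Outside $\bigcup_{j\in\sigma}B_j$ we have $|w_i-x(i)|\le t/2$. Let $v=\sum_{|w_i|>t}w_ie_i$. Then $\tilde{\mathcal G}_tx=Tv$.

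The vector

$$r=v-\mathcal G_tx-\sum_{j\in\sigma}c_jy_j$$

has coefficients of modulus at most $3t$, and is supported in $\{i:|x(i)|>t/2\}\cup\bigcup_{j\in\sigma}B_j$. By (2.1), (2.2), (L1), and (L2), we get $\|r\|\lesssim1$.

For $j\in\sigma$, the identity $\mu_j^{-1}\sum_{i\in B_j}w_i=z_j^*(x)$ gives $|g_j(v)-z_j^*(x)|\le t\lambda_j$. For $j\notin\sigma$ and $i\in B_j$, either $v(i)=0$, or $|x(i)|>t/2$ and $|v(i)|\le2|x(i)|$. Using (L2), and (L3) at $t/2$, we obtain

$$\sum_{j\in\sigma}|g_j(v)-z_j^*(x)|+\sum_{j\notin\sigma}|g_j(v)|\lesssim1.$$

Thus, up to a uniformly bounded error, $Tv=v+\sum_jg_j(v)(z_j-y_j)$ equals

$$\mathcal G_tx+\sum_{j\in\sigma}\big(c_jy_j+z_j^*(x)(z_j-y_j)\big)=\mathcal G_tx+\Delta_\sigma x.$$

This is (3.3). ∎

**Remark 3.2.** Suppose in addition that $(e_i)$ is a Schauder basis, that $\max B_j<\min B_{j+1}$, and that $(\lambda_j)$ is nondecreasing. Then (3.2) makes $(\tilde e_i)$ a Schauder basis. Indeed, the operators $\Delta_{\{1,\dots,j-1\}}$ are uniformly bounded by (3.2) and (L2). The new and old partial sum operators differ by one of these plus, for some $D\subset B_j$, the uniformly bounded term

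$$\frac{1_D^*}{\mu_j}\otimes(z_j-y_j)+(z_j^*-g_j)\otimes\frac{1_D}{\lambda_j}+\frac{|D|}{|B_j|}(z_j^*-g_j)\otimes(z_j-y_j).$$

Fix $\alpha>0$. We call a nonempty finite set $B$ *$C$-regular* if $a(B)b(B)\le C|B|$ and

$$\max\Big\{\frac{a(D)}{a(B)},\frac{b(D)}{b(B)}\Big\}\le C\Big(\frac{|D|}{|B|}\Big)^\alpha,\qquad D\subset B.$$

**Corollary 3.3.** *Let $(e_i)$ and $(e_i^*)$ be quasi-greedy. Suppose that the sets $B_j$ are all $C$-regular, that $\lambda_j\asymp a(B_j)$, and that both $(\lambda_j)$ and $(\mu_j)$ satisfy* (L2). *Then $(\tilde e_i)$ is quasi-greedy if and only if* (3.2) *holds, and $(\tilde e_i^*)$ is quasi-greedy if and only if*

$$\sup_{s>0}\|\Delta_{\{j:\mu_j\le s\}}\|<\infty.\tag{3.4}$$

**Proof.** We have $\mu_j\asymp b(B_j)$, which gives (L1). If $\|x\|\le1$ and $D_j=\{i\in B_j:|x(i)|>t\}$, then $t|D_j|\le b(B_j)$, so $|D_j|/|B_j|\lesssim(t\lambda_j)^{-1}$. The $j$th term in (L3) is therefore at most $b(D_j)/\mu_j\lesssim(t\lambda_j)^{-\alpha}$. Now (L3) follows from (L2), and Proposition 3.1 applies.

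By the symmetry of (3.1), the same argument applies to the basis $(e_i^*)$ of $Y$, with $\lambda_j$ and $\mu_j$ interchanged. There $\Delta_\sigma$ is replaced by $\Delta_\sigma^*|_Y$, whose norm is equivalent to $\|\Delta_\sigma\|$ by Lemma 2.1. ∎

## 4. Regular Sets

Throughout this section, $X$ has nontrivial type and both $(e_i)$ and $(e_i^*)$ are quasi-greedy. Then $X$ and $X^*$ have cotype $q$ for some $q<\infty$, and we take $\alpha=1/q$. For disjoint sets $D_r\subset A$, cotype gives

$$\sum_ra(D_r)^q\le C_q\,a(A)^q,\qquad\sum_rb(D_r)^q\le C_q\,b(A)^q.\tag{4.1}$$

In particular, $|A|^\alpha\lesssim a(A)\lesssim|A|$, and likewise for $b$.

If $a(B)b(B)\le C|B|$, and $B'\subset B$ has $|B'|\ge|B|/2$, then (2.1) gives

$$a(B')\ge\frac{a(B)}{2C},\qquad b(B')\ge\frac{b(B)}{2C}.\tag{4.2}$$

Consequently $B'$ is $2C^2$-regular if $B$ is $C$-regular.

**Lemma 4.1.** *Let $0<\theta<1$ and let $A$ be finite and nonempty. Suppose that $a(D)\ge a(A)/2$ whenever $D\subset A$ and $|A\setminus D|\le\theta|A|$. Then $A$ contains a $C_\theta$-regular set $B$ with $|B|\ge\theta|A|/4$ and $b(B)\lesssim|A|/a(A)$, where $C_\theta$ is independent of $A$.*

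**Proof.** Lemma 2.2 gives $B_0\subset A$ with $|B_0|>\theta|A|/2$ and $b(B_0)\lesssim|A|/a(A)$. Thus $a(B_0)b(B_0)\lesssim|B_0|/\theta$.

Take a maximal disjoint family of sets $D\subset B_0$ satisfying

$$a(D)^q>4C_q\frac{|D|}{|B_0|}\,a(B_0)^q.$$

By (4.1), it covers at most a quarter of $B_0$. Take such a family for $b$ too, and let $B$ be the part of $B_0$ covered by neither. Then $|B|\ge|B_0|/2$, and the regularity of $B$ follows from maximality and (4.2). ∎

**Lemma 4.2.** *There is $C_0$ such that every nonempty finite set $S$ contains a $C_0$-regular set $B$ with $b(B)\ge|S|/(8a(S))$.*

**Proof.** Choose a nonempty $A\subset S$ minimizing $a(A)/|A|$. Lemma 4.1 applies with $\theta=1/2$, and

$$b(B)\ge\frac{|B|}{a(A)}\ge\frac{|A|}{8a(A)}\ge\frac{|S|}{8a(S)}.\qquad∎$$

Since $C_0$ does not depend on $S$, we can descend through all scales without the constants deteriorating.

**Lemma 4.3.** *For each $C\ge C_0$ there is $\gamma\in(0,1)$ with the following property. If $B$ is $C$-regular and $\sup_i\|e_i\|\le\lambda\le a(B)$, then $B$ contains a $C$-regular set $B'$ with $\gamma\lambda\le a(B')\le\lambda$.*

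**Proof.** If $|B|\ge2$, remove one point and apply Lemma 4.2. We obtain a $C_0$-regular set $D\subsetneq B$ with

$$b(D)\ge\frac{|B|}{16a(B)}\ge\frac{b(B)}{16C}.$$

The regularity of $B$ forces $|D|\ge(16C^2)^{-q}|B|$. Hence $a(D)\ge|D|/b(B)\ge\gamma a(B)$, where $\gamma=C^{-1}(16C^2)^{-q}$. Starting from $B$, repeat this step and stop as soon as the value of $a$ is at most $\lambda$. This happens at the latest when a singleton is reached. ∎

**Proposition 4.4.** *Suppose that $(e_i)$ is not democratic. There is $C$ such that, given $N\in\mathbf N$, $R>0$, and a finite set $F$, one can find pairwise disjoint $C$-regular sets $B_1,\dots,B_N,B_1',\dots,B_N'$ outside $F$, and numbers $\lambda_1,\dots,\lambda_N$, with the following properties.*

(1) *Both $a(B_j)$ and $a(B_j')$ belong to $[\lambda_j/C,\lambda_j]$.*

(2) *With $\mu_j=|B_j|/\lambda_j$ and $\mu_j'=|B_j'|/\lambda_j$, each term is at least twice its predecessor in both lists*

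$$R,\lambda_1,\dots,\lambda_N\qquad\text{and}\qquad R,\mu_1,\dots,\mu_N,\mu_1',\dots,\mu_N'.$$

**Proof.** We use a large constant $\kappa$, independent of $N,R,F$, and a parameter $L$ which is chosen last. Implicit constants are independent of all of these.

Choose nonempty sets $A,A'$ with $|A|=|A'|=m$ and $a(A)\ge La(A')$, with $m$ as small as possible. Let $\emptyset\ne D\subsetneq A$. The set $A'$ contains $\lfloor m/|D|\rfloor$ disjoint sets of size $|D|$. By (4.1), one of them, $D'$, has $a(D')\lesssim(|D|/m)^\alpha a(A')$. By the minimality of $m$,

$$a(D)<La(D')\lesssim(|D|/m)^\alpha a(A).$$

By subadditivity, Lemma 4.1 therefore applies to $A$ with some $\theta$ independent of $L$. It gives a regular set $V\subset A$ with $|V|\gtrsim m$ and $b(V)\lesssim m/a(A)$, whence $a(V)\gtrsim a(A)$. Lemma 4.2 gives a regular set $V'\subset A'$ with $b(V')\gtrsim m/a(A')$. The regularity constants are uniform, and

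$$a(V)\gtrsim La(V'),\qquad b(V')\gtrsim Lb(V).\tag{4.3}$$

As $L\to\infty$, we have $b(V')\to\infty$, and so $|V'|\to\infty$ and $a(V')\to\infty$.

Put $\lambda_j=\kappa^{j-N}a(V')$, where $\kappa\ge2/\gamma$. For large $L$, Lemma 4.3 gives uniformly regular sets

$$V_1\subset\dots\subset V_N\subset V,\qquad V_1'\subset\dots\subset V_N'=V',$$

with $a(V_j),a(V_j')\in[\gamma\lambda_j,\lambda_j]$. By (2.1) and regularity,

$$|V_j|\le a(V_j)b(V_{j+1})\lesssim\kappa^{-1}|V_{j+1}|,\qquad b(V_j)\lesssim\kappa^{-\alpha}b(V_{j+1}),\tag{4.4}$$

and likewise for the primed sets.

Since $a(V_1')\ge\gamma\kappa^{1-N}a(V')$, the regularity of $V'$ gives $|V_1'|\ge c|V'|$, where $c=c(N,\kappa)>0$. Hence $b(V_1')\ge|V_1'|/a(V')\gtrsim c\,b(V')$. By (4.3), as $L\to\infty$,

$$\frac{b(V_1')}{b(V_N)}\to\infty,\qquad\frac{|V_1'|}{|V_N|}\asymp\kappa^{1-N}\frac{b(V_1')}{b(V_N)}\to\infty.\tag{4.5}$$

Also $\lambda_1\to\infty$, and therefore $|V_1|\to\infty$ and $b(V_1)\to\infty$.

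With $V_0=V_0'=\emptyset$, set

$$B_j=V_j\setminus(V_{j-1}\cup F),\qquad B_j'=V_j'\setminus(V_{j-1}'\cup V_N\cup F).$$

For large $\kappa$, and then large $L$, at most half of each set has been removed. By (4.2), the new sets are uniformly regular and satisfy (1). Moreover, $\mu_j\asymp b(V_j)$ and $\mu_j'\asymp b(V_j')$. So (2) follows from (4.4) and (4.5) on fixing first $\kappa$ and then $L$ large enough. ∎

## 5. Duality of Quasi-Greedy Bases

Keep the assumptions of Proposition 4.4, and apply it for $N=1,2,\dots$. At each step let $F$ contain all earlier sets, and let $R$ exceed all earlier values of $\lambda_j,\mu_j,\mu_j'$. The $2N$ sets chosen at step $N$ form the $N$th group, with $\lambda_j$ assigned to both $B_j$ and $B_j'$. Together the groups satisfy the hypotheses of Corollary 3.3.

We write $y_j,g_j,y_j',g_j'$ $(1\le j\le N)$ for the vectors and functionals of the $N$th group, suppressing $N$, and put

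$$P_k=\sum_{j\le k}(g_j\otimes y_j+g_j'\otimes y_j').$$

For each $N$, let $K_N$ belong either to the span of the operators $g_j\otimes y_k'$ or to the span of the operators $g_j'\otimes y_k$. Call $(K_N)$ *admissible* if the quantities

$$\|K_Ny_k\|,\quad\|K_Ny_k'\|,\quad\|g_k\circ K_N\|,\quad\|g_k'\circ K_N\|,\quad\|K_NP_k-P_kK_N\|$$

are bounded uniformly in $k$ and $N$.

**Lemma 5.1.** *If $(K_N)$ is admissible and $\sup_N\|K_N\|=\infty$, then $X$ has a quasi-greedy basis whose dual is not quasi-greedy.*

**Proof.** We have $K_N^2=0$. Replace each of the $2N$ pairs $(y,g)$ in the $N$th group by

$$z=(I+K_N)y,\qquad z^*=g\circ(I-K_N).$$

These form a bounded biorthogonal system, as required in Section 3. Let $\sigma$ be a subset of the group, and let $P_\sigma$ be the sum of the corresponding operators $g\otimes y$. Since $K_NP_\sigma K_N=0$,

$$\Delta_\sigma=(I+K_N)P_\sigma(I-K_N)-P_\sigma=K_NP_\sigma-P_\sigma K_N.$$

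Complete groups contribute zero. Thus every nonzero operator in (3.2) has the form $K_NP_k-P_kK_N$, and (3.2) holds.

In (3.4), take $s$ to be the number $\mu_N$ of the $N$th group. This selects the earlier groups and exactly the unprimed half of the $N$th. The resulting operator is $\pm K_N$, so (3.4) fails. Apply Corollary 3.3. ∎

**Theorem 5.2.** *For a Banach space $X$ with nontrivial type, the following are equivalent:*

(1) *Every quasi-greedy basis of $X$ has a quasi-greedy dual.*

(2) *Every quasi-greedy basis of $X$ is democratic.*

*Moreover, if such a space has a nondemocratic unconditional basis, then it has a quasi-greedy Schauder basis whose dual is not quasi-greedy.*

**Proof.** That (2) implies (1) follows from (II). Conversely, let $X$ have type $p>1$, and let $(e_i)$ be quasi-greedy but not democratic. We may assume that $(e_i^*)$ is quasi-greedy, since otherwise (1) already fails. By Lemma 5.1, it is enough to find an unbounded admissible sequence.

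In the $N$th group, for signs $\varepsilon=(\varepsilon_j)$, let

$$J_\varepsilon=\sum_j\varepsilon_jg_j\otimes y_j',\qquad J=\sum_jg_j\otimes y_j',\qquad J'=\sum_jg_j'\otimes y_j.$$

These commute with every $P_k$, and any choice of one of them for each $N$ is admissible. So we may assume that they are bounded uniformly in $N$ and $\varepsilon$. The same is then true of $J'J_\varepsilon=\sum_j\varepsilon_jg_j\otimes y_j$. Hence the sequences $(y_j)_{j\le N}$ are uniformly unconditional, and the projections $Q_S=\sum_{j\in S}g_j\otimes y_j$ are uniformly bounded.

For an interval $S\subset\{1,\dots,N\}$, put $U_S=\sum_{j\in S}y_j$ and $u_S=U_S/\|U_S\|$. Since $\|y_j\|\asymp1$, unconditionality and cotype give

$$|S|^\alpha\lesssim\|U_S\|\lesssim|S|.\tag{5.1}$$

Composing a norming functional of $u_S$ with $Q_S$, we get $u_S^*\in[g_j]_{j\in S}$ with $u_S^*(u_S)=1$ and $\|u_S^*\|\lesssim1$.

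Fix integers $1=m_0<m_1<\cdots$, each dividing the next, with $m_{\ell-1}\le2^{-\ell}m_\ell^\alpha$. Suppose $N=m_n$ with $n\ge1$. Let $\mathcal S_\ell$ be the partition of $\{1,\dots,N\}$ into intervals of length $m_\ell$, and define

$$E=n^{-1/p}\sum_{\ell=1}^n\sum_{S\in\mathcal S_\ell}u_S^*\otimes u_S.$$

Each inner sum fixes $U_{[1,N]}$, so

$$\|E\|\ge n^{1-1/p}.\tag{5.2}$$

Given $k\le N$, let $S_\ell$ be the member of $\mathcal S_\ell$ containing $k$, and put

$$E_k=n^{-1/p}\sum_{\ell=1}^nu_{S_\ell}^*\otimes u_{S_\ell}.$$

By (5.1), $u_{S_\ell}$ is within $O(2^{-\ell})$ of $Q_{S_\ell\setminus S_{\ell-1}}u_{S_\ell}$. The latter vectors are bounded and disjointly supported with respect to $(y_j)$. Unconditionality and type $p$ now give

$$\Big\|\sum_{\ell=1}^nc_\ell u_{S_\ell}\Big\|\lesssim n^{1/p}\max_\ell|c_\ell|,$$

and so $\|E_k\|\lesssim1$.

Let $K_N=JE$ when $N=m_n$, and let $K_N=0$ for all other $N$. An interval that omits $k$ lies entirely on one side of $k$. Therefore $E-E_k$ commutes with $Q_{[1,k]}$, vanishes at $y_k$, and has range in $\ker g_k$. It follows that

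$$K_Ny_k=JE_ky_k,\qquad g_k'\circ K_N=g_k\circ E_k,\qquad K_NP_k-P_kK_N=J(E_kQ_{[1,k]}-Q_{[1,k]}E_k).$$

Also $K_Ny_k'=0$ and $g_k\circ K_N=0$. Thus $(K_N)$ is admissible. It is unbounded by (5.2), because $J'K_N=E$.

Finally, if $(e_i)$ is unconditional, then so is $(e_i^*)$. We may rearrange the basis so that the chosen sets follow one another in nondecreasing order of $\lambda$. Remark 3.2 then gives the last assertion. ∎

This rearrangement is the only use of unconditionality. We do not know whether (1) and (2) remain equivalent when both are restricted to Schauder bases.

**Corollary 5.3.** *Each of the following spaces has a quasi-greedy Schauder basis whose dual is not quasi-greedy:*

(1) *$\ell_p$, for $1<p<\infty$, $p\ne2$;*

(2) *any separable rearrangement invariant space $X$ on $[0,1]$ with nontrivial type, unless $X=L_2$ up to an equivalent norm.*

**Proof.** (1) By [10], $\ell_p$ is isomorphic to $(\sum\oplus\ell_2^n)_p$, whose natural unconditional basis is not democratic.

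(2) The Boyd indices of $X$ are nontrivial. So the Haar system is an unconditional basis, and the Rademacher functions span a complemented copy of $\ell_2$ [9, Sections 2.b and 2.c]. The normalized Haar system and the unit vectors of $\ell_2$ together form an unconditional basis of $X\oplus\ell_2$, which is isomorphic to $X$.

Suppose this basis is democratic. Then any sum of $n$ distinct normalized Haar functions has norm $\asymp\sqrt n$. Taking a whole generation gives $\|\chi_I\|_X\asymp|I|^{1/2}$ for dyadic intervals $I$. If $f$ is a dyadic step function and $c>0$ is small, its support splits into dyadic intervals $I_1,\dots,I_n$ with $|f|\le c|I_k|^{-1/2}\le2|f|$ on $I_k$. Hence $\|f\|_X\asymp c\sqrt n\asymp\|f\|_2$, and $X=L_2$. ∎

## 6. Necessity of the Upper Regularity Property

The construction in this section is modeled on the Lindenstrauss sequence used in [6].

**Theorem 6.1.** *For any Banach space $X$, the following are equivalent:*

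(1) *Every almost greedy basis of $X$ has an almost greedy dual.*

(2) *Every almost greedy basis of $X$ has the URP.*

*More precisely, suppose that a basis $(e_i)$ of $X$ and its dual are almost greedy, and that $(e_i)$ fails the URP. Then $X$ has an almost greedy basis, with an equivalent fundamental function, whose dual is not unconditional for constant coefficients. It can be taken to be a Schauder basis if $(e_i)$ is one.*

**Proof.** In view of (I), it suffices to prove the more precise assertion. The function $\psi(n)=n/\varphi(n)$ is nondecreasing [5, Section 3]. Lemma 2.2 with $\theta=1/2$, together with the democracy of both bases, gives $b(A)\lesssim\psi(|A|)$ for all nonempty finite $A$.

Since the URP fails, $\varphi$ is unbounded, and for every integer $r>2$ there is $m$ with $\psi(rm)<2\psi(m)$. Taking $r=2^{N+1}s$ and $n=sm$, we find for each $N$ arbitrarily large $n$ such that $\psi(2^{N+1}n)\le2\psi(n)$.

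Choose such integers $n_N$ inductively. The $N$th group consists of successive sets $B_1,\dots,B_N$, placed after the earlier groups, with

$$|B_j|=2^jn_N,\qquad\lambda_j=2^j\varphi(n_N),\qquad\mu_j=\psi(n_N).$$

Then $a(B_j)\le2\lambda_j$ and

$$b(B_1\cup\dots\cup B_N)\lesssim\psi(n_N),\tag{6.1}$$

so (L1) holds. Write $\Lambda_N=2^N\varphi(n_N)$. We require $\varphi(n_N)\ge\Lambda_{N-1}$, which gives (L2).

If $\psi$ is bounded, then $b$ is bounded and (L3) is immediate. Otherwise, note that

$$M(t)=\sup_{\|x\|\le1}|\{i:|x(i)|>t\}|$$

is finite, by (2.2), democracy, and the unboundedness of $\varphi$. We then also require $\psi(n_N)\ge2^NM(1/\Lambda_{N-1})$. In (L3), the first group with $\Lambda_N>1/t$ contributes $O(1)$ by (6.1). Each later group has $t>1/\Lambda_{N-1}$ and contributes $O(2^{-N})$. Thus we have a ladder.

In the $N$th group, put $y_{N+1}=0$ and

$$z_j=y_j-y_{j+1},\qquad z_j^*=g_1+\dots+g_j.$$

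These are biorthogonal, and bounded by (L1) and (6.1). Summation by parts gives $\Delta_{\{1,\dots,k\}}=-z_k^*\otimes y_{k+1}$. So $(\tilde e_i)$ is quasi-greedy by Proposition 3.1. By Remark 3.2, it is a Schauder basis if $(e_i)$ is.

For $i\in B_j$ with $j<N$ we have $\tilde e_i=e_i-1_{B_{j+1}}/|B_{j+1}|$, and all other vectors are unchanged. Hence, for finite $A$,

$$\sum_{i\in A}\tilde e_i=1_A-v,\qquad0\le v(i)\le\tfrac12,\qquad\sum_iv(i)\le|A|.$$

The vector $v$ is a convex combination of vectors $1_D$ with $|D|\le|A|$, so $\|1_A-v\|\le2\varphi(|A|)$. The coefficients of $1_A-v$ on $A$ are at least $1/2$, so $\|1_A-v\|\gtrsim\varphi(|A|)$ by (2.2). Thus $(\tilde e_i)$ is democratic, with fundamental function equivalent to $\varphi$.

Finally, (3.1) gives $\sum_{i\in B_j}\tilde e_i^*=\psi(n_N)z_j^*$. Evaluation at $y_1$ shows that $\|\sum_{j\le N}z_j^*\|\gtrsim N$. On the other hand, $\sum_{j\le N}(-1)^jz_j^*$ is a combination of the $g_j$ with coefficients in $\{0,\pm1\}$, and so has bounded norm by (6.1). Hence $(\tilde e_i^*)$ is not unconditional for constant coefficients. ∎

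## 7. Examples

Below, $(\varepsilon_i)$ are independent uniformly distributed signs.

**Lemma 7.1.** *Let $(e_i)$ be a quasi-greedy basis of $X$, and let $A$ be finite.*

(1) *If a finitely valued random vector $z$ satisfies $\mathbf P(|z(i)|\ge t)\ge1/4$ for every $i\in A$, then $t\,a(A)\lesssim\mathbf E\|z\|$.*

(2) *If $z_i\in X$ and $|e_i^*(z_i)|\ge t$ for $i\in A$, then $t\,a(A)\lesssim\mathbf E\|\sum_{i\in A}\varepsilon_iz_i\|$.*

(3) *Let $X=Z\oplus\ell_2$, and write $e_i=u_i+h_i$ accordingly. If $|e_i^*(h_i)|\ge\delta>0$ on $A$, then $a(A)\asymp|A|^{1/2}$, with constants depending on $\delta$.*

**Proof.** Let $D=\{i\in A:|z(i)|\ge t\}$. The second formula defining $a$ gives $\mathbf E\,a(D)\ge a(A)/4$, so (1) follows from (2.2). For (2), take $z=\sum_{i\in A}\varepsilon_iz_i$. Conditionally on the other signs, at least one value of $\varepsilon_i$ gives $|z(i)|\ge t$. In (3), the upper bound follows from (2) with $z_i=h_i$. The lower bound follows from $a(A)^2\gtrsim\mathbf E\|\sum_{i\in A}\varepsilon_ih_i\|^2=\sum_{i\in A}\|h_i\|^2$. ∎

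The first example builds on the theorem of [4] that $c_0$ has a unique quasi-greedy basis, although we give a direct proof.

**Example 7.2.** *Every quasi-greedy basis of $c_0\oplus\ell_2$ has a quasi-greedy dual.* Since the natural basis is not democratic, Theorem 5.2 fails without the type assumption.

Write $e_i=u_i+h_i$, with $u_i=(u_{ik})_k\in c_0$. Let $N_1=\{i:|e_i^*(h_i)|\ge1/2\}$, and let $N_0$ be its complement, so that $e_i^*(u_i)>1/2$ on $N_0$. We claim that $a$ is bounded on the finite subsets $A$ of $N_0$.

For each $k$ we have $\sum_{i\in A}u_{ik}^2\lesssim\sum_{i\in A}|u_{ik}|\lesssim a(A)$. Let $z(\varepsilon)\in c_0$ be obtained by truncating each coordinate of $\sum_{i\in A}\varepsilon_iu_i$ to the interval $[-\rho,\rho]$, where $\rho=Ma(A)^{1/2}$. Fix $i\in A$, let $\varepsilon'$ be $\varepsilon$ with the $i$th sign reversed, and put

$$d=z(\varepsilon)-z(\varepsilon')-2\varepsilon_iu_i.$$

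Each coordinate of $d$ is $O(1)$ and, by Chebyshev's inequality, is nonzero with probability $O(M^{-2})$. The restrictions $e_i^*|_{c_0}$ are bounded in $\ell_1$, so $\mathbf E|e_i^*(d)|\le1/4$ for a suitable $M$ independent of $A$. With probability at least $1/2$ we then have $|e_i^*(z(\varepsilon)-z(\varepsilon'))|\ge1/2$. Hence $\mathbf P(|e_i^*(z)|\ge1/4)\ge1/4$. Lemma 7.1(1) gives $a(A)\lesssim a(A)^{1/2}$, which proves the claim.

By (2.1), the coordinate projection onto $[e_i]_{i\in N_0}$ is bounded, and $(e_i)_{i\in N_0}$ is unconditional. By Lemma 7.1(3), $(e_i)_{i\in N_1}$ is almost greedy with the URP. By (I), the dual basis is a direct sum of two quasi-greedy bases, and so is quasi-greedy.

**Example 7.3.** For $1<p<\infty$, the Kalton–Peck space $Z_p$ consists of the pairs of sequences with

$$\|(x,y)\|=\|x-\Omega y\|_p+\|y\|_p<\infty,\qquad\Omega y=y\log(\|y\|_p/|y|).$$

This expression is equivalent to a norm. The space is superreflexive, contains $\ell_p$, and its coordinate vectors, interlaced, form a Schauder basis [7]. Hence $Z_p\oplus\ell_2$ has a quasi-greedy basis [4], [12]. *Every quasi-greedy basis of $Z_p\oplus\ell_2$ is democratic, with $\varphi(n)\asymp\sqrt n$, and so has an almost greedy dual.* By contrast, $\ell_p\oplus\ell_2$ fails the conditions of Theorem 5.2 when $p\ne2$.

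Write $e_i=u_i+h_i$. By Lemma 7.1(3), it is enough to show that $e_i^*(h_i)$ does not tend to zero along any subsequence. Suppose that it does, and work within that subsequence. By reflexivity and Lemma 2.1, $(e_i)$ and $(e_i^*)$ are weakly null. Passing to a further subsequence, we find disjointly and finitely supported pairs

$$v_i=(x_i+\Omega y_i,y_i),\qquad\sum_i\|u_i-v_i\|<\infty,$$

with $(x_i)$ bounded in $\ell_p$. After one more extraction and a small rescaling of the $y_i$, we may assume that $\|y_i\|_p=\eta\ge0$ for all $i$. Note that $e_i^*(v_i)\to1$.

If $|A|=n$ and $(w_i)_{i\in A}$ are disjointly supported vectors of equal norm in $\ell_p$, then

$$\Omega\Big(\sum_{i\in A}\varepsilon_iw_i\Big)=\sum_{i\in A}\varepsilon_i\Big(\Omega w_i+\frac{\log n}p\,w_i\Big).\tag{7.1}$$

Applied to the $y_i$, this shows that $\|\sum_{i\in A}v_i\|=\|\sum_{i\in A}(x_i-p^{-1}(\log n)y_i)\|_p+\eta n^{1/p}$. Therefore, for large $n$,

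$$a(A)\gtrsim n^{1/p},\qquad\text{and}\qquad a(A)\gtrsim n^{1/p}\log n\quad\text{if }\eta>0.\tag{7.2}$$

By (7.1), the pairs $\hat w_i=(\Omega w_i+p^{-1}(\log n)w_i,\,w_i)$ satisfy $\|\sum_{i\in A}\varepsilon_i\hat w_i\|=\|\sum_{i\in A}w_i\|_p$. Define weakly null functionals on $\ell_p$ by $f_i(x)=e_i^*(x,0)$.

If $\|f_i\|\not\to0$, then along a subsequence there are disjointly supported unit vectors $w_i$ with $\inf_if_i(w_i)>0$. For large $n$ we have $e_i^*(\hat w_i)\gtrsim\log n$. Lemma 7.1(2) gives $a(A)\lesssim n^{1/p}/\log n$, contrary to (7.2).

If $\|f_i\|\to0$, then $e_i^*(\Omega y_i,y_i)\to1$. Thus $\eta>0$, and $e_i^*(\hat y_i)\to1$ for each fixed $n$. When $\min A$ is large, Lemma 7.1(2) gives $a(A)\lesssim n^{1/p}$, again contrary to (7.2). This completes the proof.

**Remark 7.4.** The same argument, with $h_i=0$, shows that $Z_p$ itself has no quasi-greedy basis.
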